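# A dichotomy for constraint optimization problems without long obstructions

Claude

*Autonomous unpublished manuscript*

Given constraints over a finite domain and weighted wishes of the form $x=a$, the nearest solution problem is to satisfy the constraints and grant wishes of maximum total weight. An obstruction is a minimal set of wishes that no solution grants. In the max-cut problem the obstructions are the odd cycles. Let the constraints come from a fixed finite set $\Gamma$ of relations, on any finite domain, that includes all one-element unary relations. We prove that either the problem is NP-hard on instances whose obstructions have at most $K$ wishes, for some constant $K$, or these instances can be solved in $2^{O(K^2)}n^{O(1)}$ time for all $K$. We also characterize the two cases. The algorithm is recursive and splits an instance into submodular problems and problems on matroids without long circuits.

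*Key words:* Constraint Satisfaction, Minimal Infeasible Subsystems, Max-Cut Problem, Matroids, Complexity Dichotomy.

## 1. Introduction

A *language* is a finite set $\Gamma$ of relations on a finite domain $D$. We always assume that $\Gamma$ contains the relations $\{a\}$, $a\in D$, so that variables can be fixed. We also include equality, which can be eliminated by identifying variables. The problem $\mathrm{CSP}(\Gamma)$ is to decide whether a system of constraints $R(x_1,\ldots,x_r)$, $R\in\Gamma$, has a solution.

In the *nearest solution problem* $\mathrm{NS}(\Gamma)$ we are also given *wishes* $x=a$ with positive weights. A variable may have any number of wishes. We must find a solution that grants wishes of maximum total weight, or report that there is no solution. An *obstruction* is an inclusion-minimal set of wishes that no solution grants. Let $\mathrm{NS}(\Gamma,K)$ be the restriction of the problem to instances whose obstructions have at most $K$ wishes, and let $n$ denote the input length.

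For the max-cut problem, take the equation $x_u+x_v=y_e$ over $GF(2)$ and the wish $y_e=1$ for every edge $e=uv$. The obstructions are then the odd cycles. Other examples are minimum cut, maximum independent set, and the problem of finding a maximum feasible subsystem of linear equations over a finite field.

Bulatov [4] and Zhuk [22] proved that $\mathrm{CSP}(\Gamma)$ is always polynomial or NP-complete. The corresponding dichotomy for optimization is also known [15]. These theorems restrict only the relations, and do not cover a restriction on the obstructions.

Grötschel and Nemhauser [11] solved the max-cut problem in polynomial time on graphs without long odd cycles, following Hsu, Ikura and Nemhauser [12] for independent sets. Both results have since been extended to wider classes of graphs [5, 10]. Grötschel and Nemhauser also asked whether their approach extends to a large class of problems. We study the following form of that question. If a problem is easy when there are no obstructions, does it stay easy when there are no long ones?

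We answer this for every language. Section 2 defines a configuration called a *switch*. If $\mathrm{CSP}(\Gamma)$ is NP-complete or $\Gamma$ has a switch, then $\mathrm{NS}(\Gamma,K)$ is NP-hard for some constant $K$. Otherwise it is solvable in $2^{O(K^2)}n^{O(1)}$ time, with constants depending only on $\Gamma$. This is Theorem (6.6).

The main step is a decomposition theorem, proved in Sections 3 and 4. If there is no switch, the domains can be split into parts inside which we may optimize independently. After each part has been shrunk to one value, the problem falls into two pieces. One is submodular. The other defines a matroid, and there the method of [11] applies: shrink a long circuit and split into components (Section 5).

Several tools are borrowed. The graph of pairs in Section 2 is that of Takhanov [19], see also Kolmogorov and Živný [16]. Linked values and strands are adapted from Bulatov [3] and Barto [1], and critical assignments are related to the critical relations of Kearnes and Szendrei [14]. The matroids of Section 5 are essentially those of ideal secret sharing schemes and almost affine codes [2, 18]. Recursive contraction of circuits in matroids is studied in [7, 8, 13].

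## 2. Treating languages that have a switch

A relation is *definable* if it is a projection of the solution set of a system of constraints from $\Gamma$. It is *list-definable* if the system may also contain *lists* $x\in L$, for arbitrary $L\subseteq D$. Both properties are preserved by conjunction, projection and fixing coordinates.

Let $H$ be the graph whose nodes are the ordered pairs of distinct elements of $D$. Join $(a,b)$ to $(c,d)$ if some list-definable binary relation contains $(a,d)$ and $(b,c)$ but not $(a,c)$. Loops are allowed. Equality joins $(a,b)$ to $(b,a)$.

The pair $\{a,b\}$ is *even* if the component of $H$ containing $(a,b)$ is bipartite, and *odd* otherwise. A subset of $D$ is *odd-connected* if its odd pairs form a connected graph on it.

Consider a definable relation $Q(p,q,z_1,\ldots,z_r)$ with wishes $z_l=u_l$, $l=1,\ldots,r$. For a set $W$ of these wishes, let $Q_W$ be the set of pairs $(p,q)$ that occur in a tuple of $Q$ granting $W$. For $(p,q)\in Q_\emptyset$ put
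$$g(p,q)=\max\{|W|:(p,q)\in Q_W\}.$$

**(2.1) Definition.** The relation $Q$ with its wishes is a *switch* if

(a) every $Q_W$ is a Cartesian product of two sets, and

(b) there are values $p_0,p_1$ and an odd pair $\{q_0,q_1\}$ such that all four pairs $(p_i,q_j)$ lie in $Q_\emptyset$ and
$$g(p_0,q_0)+g(p_1,q_1)\ne g(p_0,q_1)+g(p_1,q_0).$$

Thus a switch couples $p$ and $q$ through the objective function, but not through feasibility.

**(2.2) Theorem.** *If $\Gamma$ has a switch, then $\mathrm{NS}(\Gamma,K)$ is NP-hard for some $K$, even with polynomially bounded weights.*

**Proof.** Take a closed walk $(a_0,b_0),\ldots,(a_\ell,b_\ell)$ of odd length $\ell$ in $H$ that starts and ends at $(q_0,q_1)$. A *cell* has variables $y_0,\ldots,y_\ell$ with lists $\{a_i,b_i\}$. Between $y_{i-1}$ and $y_i$ it has the constraints and lists that define the corresponding edge of $H$. Its wishes $y_i=a_i$ have weights $1,2,\ldots,2,1$.

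Two consecutive wishes cannot both be granted. Hence the granted weight is at most $\ell$, with equality exactly for the two alternating assignments. Both of these are feasible, and they give $(y_0,y_\ell)=(q_0,q_1)$ and $(q_1,q_0)$.

We reduce from the unweighted max-cut problem on graphs $G$ of maximum degree three, which is NP-hard [21]. Each node $v$ gets a variable $x_v$ with list $\{p_0,p_1\}$. Each edge $uv$ gets a cell and two copies of the switch, with $(p,q)=(x_u,y_0)$ and $(p,q)=(x_v,y_\ell)$. All auxiliary variables are new, and the wishes of the switches have weight one. Write
$$g(p_i,q_j)=\kappa+\lambda i+\mu j+\nu\,[i=j].$$
By (b), $\nu\ne0$. For each switch, cancel the term $\lambda i$ up to a constant by a wish of weight $|\lambda|$ on its node variable.

Multiply the weights in the cells by a number exceeding the total weight of the wishes outside them. Then replace every list $x\in L$ by the wishes $x=a$, $a\in L$, with a common weight exceeding the total of all previous wishes.

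An optimal solution now respects all lists and is alternating in every cell. Subject to this, the node values and the states of the cells can be chosen freely. The terms $\mu j$ contribute a constant for each edge. Apart from constants, an edge therefore contributes $\nu$ if $x_u=x_v$, and $\max\{2\nu,0\}=\nu+|\nu|$ otherwise. So the optimum determines the size of a maximum cut of $G$.

Finally, let $X$ be a set of wishes that no solution grants. By (a), the wishes of $X$ in a switch are either infeasible on their own or restrict its two ends separately. If the latter holds for every switch, the system falls into independent pieces, one for each node variable and one for each cell. Some piece is infeasible. That piece and its at most three switches have a bounded number of wishes, so $X$ has an infeasible subset of bounded size. □

In Sections 3 and 4 we assume that $\Gamma$ has no switch.

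## 3. Properties of odd pairs

For a relation $R$ and a set $J$ of its coordinates, $R_J$ denotes the projection onto $J$. Let $i\notin J$. The *section over $J$* of a value $a\in R_i$ is the set of tuples of $R_J$ that occur in $R$ together with $a$ at $i$.

Two values are *twins over $J$* if their sections are equal. They are *linked over $J$* if they are the ends of a sequence of values in which consecutive sections intersect. For definable $R$, being linked is a definable equivalence on $R_i$.

If $R_{ik}$ is regarded as a bipartite graph, then the two sides of a connected component are classes of linked values at $i$ and at $k$. We call them *corresponding classes*.

An assignment $u$ to $J$ is *critical* for $R$ if $u\notin R_J$ but every proper restriction of $u$ extends to a tuple of $R$. For each $j\in J$ we can then choose $u^j\in R_J$ differing from $u$ only at $j$. We write $b_j$ for its value at $j$. The statements below hold for any such choice.

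**(3.1) Lemma.** *Let $R$ be list-definable.*

(a) *If $u$ is a critical assignment to $J$, then $(u_j,b_j)$ and $(u_k,b_k)$ are adjacent in $H$ for distinct $j,k\in J$. If $|J|\ge3$, all these pairs are odd.*

(b) *Let $s,t\in R$. The tuple that agrees with $s$ where $\{s_l,t_l\}$ is an even pair, and with $t$ elsewhere, lies in $R$.*

**Proof.** (a) Fix the coordinates of $J\setminus\{j,k\}$ as in $u$. The resulting binary relation gives the edge. Three coordinates give a closed walk of length three.

(b) Restrict $R$ to the lists $\{s_l,t_l\}$. If the tuple is missing, it has a critical restriction $u$. Since $u$ agrees with neither $s$ nor $t$, it involves both an even and an odd pair $\{s_l,t_l\}$. By (a) these lie in one component of $H$, a contradiction. □

A set $P\subseteq A$ is a *module* of $A$ if, for each $c\in A\setminus P$, all pairs $\{a,c\}$ with $a\in P$ have the same parity. The union of two intersecting modules is a module.

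**(3.2) Lemma.** *Take two components of a definable binary relation. All pairs between their left sides and all pairs between their right sides have the same parity. In particular, the classes of a definable equivalence on $A$ are modules of $A$.*

**Proof.** If $(a,c)$ and $(b,d)$ lie in different components, then $(a,d)$ is not in the relation. So $(a,b)$ is adjacent to $(d,c)$ in $H$, and the two pairs have the same parity. Now move through each component one edge at a time. □

**(3.3) Lemma.** *In a definable relation, linked values that form an odd pair are twins. Hence an odd-connected set of linked values consists of twins.*

**Proof.** Let $\{a,b\}$ be odd. Suppose first that the sections of $a$ and $b$ in $R(x,\bar y)$ intersect, and that some $\bar d$ lies only in the section of $a$. Replace $R$ by $R(x,\bar y)\wedge R(a,\bar y)$, so that the section of $b$ is contained in that of $a$.

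Choose a minimal set of coordinates on which $\bar d$ agrees with no tuple in the section of $b$. Project onto $x$ and this set, and fix all but one coordinate of the set as in $\bar d$. This gives a definable binary relation $R'$ in which the sections $A$ of $a$ and $B$ of $b$ satisfy $\emptyset\ne B\subsetneq A$.

Take $c\in B$ and $d\in A\setminus B$. Then $(b,a)$ is adjacent to $(d,c)$, so $\{c,d\}$ is odd. The relation
$$R'(z,p)\wedge R'(z,q)\wedge R'(a,p)\wedge R'(a,q)$$
with the wish $z=b$ has the two sets $Q_W$ equal to $A\times A$ and $B\times B$. On $\{c,d\}^2$ we have $g=1$ only at $(c,c)$. This is a switch, a contradiction. So in every definable relation the sections of $a$ and $b$ are equal or disjoint.

Now suppose that a shortest sequence linking $a$ to $b$ has $h\ge2$ steps. The relation of being linked in at most $h-1$ steps is definable. In it the sections of $a$ and $b$ intersect and differ, which we have just excluded. □

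Two sets *overlap* if they intersect and neither contains the other.

**(3.4) Lemma.** *Let $P$ and $P'$ be overlapping classes of definable equivalences $\alpha$ and $\beta$ on the same set. Then all pairs between $P\cap P'$ and $P'\setminus P$ are even.*

**Proof.** Take $a\in P\setminus P'$, $b\in P\cap P'$ and $c\in P'\setminus P$. By (3.2), the three pairs among them have the same parity. Suppose it is odd.

In the relation $\exists z\,(p\,\alpha\,z\wedge z\,\beta\,q)$, the sections of $p=a$ and $p=c$ both contain $b$. By (3.3) they are the same set $Y$, and $a,b\in Y$. Let $X$ be the set of values $p$ whose section contains $Y$. Both $X$ and $Y$ are definable. Consider
$$p\,\alpha\,z\ \wedge\ z\,\beta\,q\ \wedge\ p\in X\ \wedge\ q\in Y$$
with the wish $z=b$. The sets $Q_W$ are $X\times Y$ and $(X\cap P)\times(Y\cap P')$. On $\{a,c\}\times\{a,b\}$ we have $g=1$ only at $(a,b)$. This is a switch, a contradiction. □

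**(3.5) Lemma.** *Let $R$ be definable, let $u$ be a critical assignment to $J$ with $|J|\ge3$, and let $j,k\in J$ be distinct. Let $\Lambda_j$ be the section of $u_k$ over $j$, and $\Lambda_k$ the section of $u_j$ over $k$.*

(a) *$\Lambda_j$ and $\Lambda_k$ are odd-connected corresponding classes of $R_{jk}$, containing $u_j,b_j$ and $u_k,b_k$ respectively.*

(b) *If a class $P$ of a definable equivalence $\gamma$ on $R_j$ contains $u_j$ and $b_j$, then $\Lambda_j\subseteq P$.*

**Proof.** (a) The tuples $u^j$, $u^k$ and $u^l$, for a third coordinate $l$, give the stated memberships. We claim that

$(*)$ every value of $\Lambda_j\setminus\{u_j,b_j\}$ forms an odd pair with $u_j$ or $b_j$, and likewise for $k$.

Otherwise there is $s\in R_J$ such that $s_k=u_k$ and both $\{s_j,u_j\}$ and $\{s_j,b_j\}$ are even. Applying (3.1)(b) to $s$ and $u^j$ gives $s'\in R_J$ with $s'_k=u_k$ that differs from $u$ only in even pairs. The pair $\{u_k,b_k\}$ is odd. So applying (3.1)(b) to $u^k$ and $s'$ gives $u\in R_J$, a contradiction.

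By $(*)$ both sets are odd-connected, and by (3.3) each consists of twins. Thus every value of $\Lambda_j$ has section $\Lambda_k$, and every value of $\Lambda_k$ has section $\Lambda_j$.

(b) Suppose $c\in\Lambda_j\setminus P$. In $R_J$, call coordinate $k$ by the name $q$ and the others $z_l$, and add a coordinate $p$ with $p\,\gamma\,z_j$. Give this relation $Q$ the wishes $z_l=u_l$, $l\in J\setminus\{k\}$.

Let $W$ be a proper subset of the wishes, say omitting $l$. The tuples $u^l$ and $u^k$ show that $Q_W$ contains $(u_j,u_k)$ and $(u_j,b_k)$. Let $Y$ be the set of $q\in\Lambda_k$ such that $(u_j,q)\in Q_W$ for all proper $W$. This set is definable and contains $u_k,b_k$. By $(*)$ it is odd-connected, so by (3.3) it consists of twins in every such $Q_W$.

Add the constraint $q\in Y$. Then $Q_W$ is a product for proper $W$. For the set of all wishes it is also a product, with first factor $P$.

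We have $g(u_j,b_k)=|J|-1$ and $g(u_j,u_k)=|J|-2$. Moreover $(c,u_k)\in Q_\emptyset$, and with $p=c$ only proper sets of wishes can be granted. Hence $g(c,b_k)$ is defined and equals $g(c,u_k)$. Since $\{u_k,b_k\}$ is odd, we have a switch, a contradiction. □

## 4. Splitting and shrinking the domains

Fix a nonempty definable relation $S$ and write $D_j=S_j$. A nonempty set $B\subseteq D_j$ is *strong* if it overlaps no class of any definable equivalence on $D_j$. The set $D_j$ itself is strong.

An equivalence *splits* $B$ if $B$ meets more than one of its classes. If the equivalence is definable and $B$ is strong, then $B$ is in this case a union of classes.

We divide a strong set $B$ with $|B|\ge2$ into *parts* as follows.

- If $B$ is not odd-connected, we call it *even*. Its parts are its maximal odd-connected subsets.
- Otherwise we call it *odd*. Let $\gamma_B$ be the equivalence on $D_j$ generated by all definable equivalences that split $B$. It is obtained by finitely many compositions, so it is definable. The parts of $B$ are the classes of $\gamma_B$ in $B$.

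**(4.1) Lemma.** *The set $B$ has at least two parts, and they are strong.*

**Proof.** An even set has at least two parts by definition. Suppose that a class $C$ overlaps a part $P$. Then $C\subseteq B$, since $B$ is strong. There is an odd pair $\{a,b\}$ with $a\in P\cap C$ and $b\in P\setminus C$. As $C$ is a module, $b$ forms odd pairs with the elements of $C\setminus P$. This contradicts the maximality of $P$.

Let $B$ be odd. A class that meets $B$ either contains $B$ or lies in a part, so the parts are strong.

Suppose there is only one part. Consider the maximal sets among the classes in $B$ of the splitting equivalences. They are proper subsets of $B$, they cover $B$, and their intersection graph is connected. Add them one at a time, each meeting an earlier one, until $B$ is covered. Let $P'$ be the last set and $U\ne B$ the union of the earlier ones.

Then $U$ is a module, and $P'$ overlaps an earlier set $P$. Every element of $B\setminus U$ lies in $P'\setminus P$. By (3.4) it forms even pairs with $P\cap P'$, and hence with all of $U$. So $B$ is not odd-connected, a contradiction. □

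Sets $P\subseteq D_j$ and $P'\subseteq D_k$ are *tied* if $s_j\in P\Leftrightarrow s_k\in P'$ for all $s\in S$. A *frame* is a nonempty set $F$ of coordinates with pairwise tied strong sets $B_j\subseteq D_j$, $|B_j|\ge2$, for $j\in F$. The relation of the frame is
$$T=S_F\cap\prod_{j\in F}B_j .$$

**(4.2) Lemma.** *Let $j,k$ be distinct coordinates of a frame.*

(a) *If $B_j$ is odd and does not consist of twins over $k$, then $B_k$ is odd and every part of $B_j$ is tied to a part of $B_k$.*

(b) *A part of $B_j$ that does not consist of twins over $k$ is tied to a part of $B_k$.*

**Proof.** Since $B_j$ and $B_k$ are tied, they are unions of corresponding classes of $S_{jk}$.

(a) By (3.3) there are at least two such classes. By (3.2), $B_k$ is therefore odd-connected.

The equivalence $\gamma_{B_j}$ contains the equivalence of being linked over $k$. So $S_{jk}$ carries it to a definable equivalence on $D_k$ whose classes are tied to those of $\gamma_{B_j}$. This equivalence splits $B_k$, and is thus contained in $\gamma_{B_k}$. The same holds with $j$ and $k$ exchanged, which proves (a).

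(b) By (a) we may assume that $B_j$ is even. The part $P$ is odd-connected, so by (3.3) it does not lie in one class. Being strong, it is a union of at least two classes.

Let $P'$ be the union of the corresponding classes. By (3.2), $P'$ is odd-connected and has only even pairs to the nonempty set $B_k\setminus P'$. Hence $P'$ is a part of $B_k$. □

A *strand* of the frame is a maximal family $(P_j)_{j\in L}$, $L\subseteq F$, of pairwise tied sets such that $P_j$ is a part of $B_j$. Every part of every $B_j$ belongs to exactly one strand. A *filling* of the strand is a tuple of $S_L\cap\prod_{j\in L}P_j$.

**(4.3) Theorem.** *Suppose that the restriction of $t\in T$ to $L$ is a filling of a strand $(P_j)_{j\in L}$. Then replacing it by any other filling of this strand gives a tuple of $T$.*

**Proof.** Otherwise the new tuple has a restriction $u$, to some set $J$, that is critical for $S$. The set $J$ must contain some $j\in L$ and some $k\in F\setminus L$. We show that $P_j$ is tied to a part of $B_k$, contradicting the maximality of the strand.

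If $J=\{j,k\}$, then $t_j$ occurs together with $t_k$ and $u_j$ does not. Both lie in $P_j$, so (4.2)(b) applies.

Let $|J|\ge3$. We can arrange that $b_j\in P_j$. If $J$ has a second coordinate in $L$, this holds automatically because the parts are tied. Otherwise take the restriction of $t$ as $u^j$. Now apply (3.5).

If $B_j$ is odd, then (3.5)(b) with $\gamma_{B_j}$ gives $\Lambda_j\subseteq P_j\subsetneq B_j$. So $B_j$ does not consist of twins over $k$, and (4.2)(a) applies.

If $B_j$ is even, then $\Lambda_j\subseteq P_j$ because $\Lambda_j$ is odd-connected. If the inclusion is proper, (4.2)(b) applies. Otherwise $P_j$ is tied to the odd-connected class $\Lambda_k$. By (3.2), this class has only even pairs to the nonempty set $B_k\setminus\Lambda_k$, so it is a part. □

Choose one filling for each strand. This selects a *representative* in every part of every $B_j$. Let $T'$ consist of the tuples of $T$ that use only representatives. We say that $T'$ is obtained by *shrinking* the parts.

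A relation $R$ is *matroidal* if every coordinate takes at least two values and, for every coordinate $j$ and set $J\not\ni j$, either $R_{J\cup\{j\}}=R_J\times R_j$ or the values on $J$ determine the value at $j$.

**(4.4) Corollary.** *Let $F_0$ and $F_1$ be the sets of $j\in F$ for which $B_j$ is even and odd, respectively.*

(a) *An assignment of representatives to a subset of $F$ extends to $T'$ if and only if it extends to $S$.*

(b) *$T'=T'_{F_0}\times T'_{F_1}$.*

(c) *$T'_{F_0}$ is determined by its projections onto at most two coordinates. Any two values of one of its coordinates form an even pair.*

(d) *$T'_{F_1}$ is matroidal.*

**Proof.** (a) Such an assignment, if it extends to $S$, extends to a tuple of $T$. By (4.3) we may substitute the chosen fillings into this tuple, one strand at a time. This leaves representatives unchanged.

(b), (c) Representatives of different parts of an even set form even pairs. By (3.1)(a), applied to $T'$, a critical assignment with at least three coordinates therefore lies within $F_1$. By (a) and (4.2)(a), one with two coordinates lies within $F_0$ or within $F_1$. A tuple of representatives belongs to $T'$ exactly when it has no critical restriction, and both statements follow.

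(d) Let $j\in F_1$ and $J\subseteq F_1\setminus\{j\}$. If all values of $B_j$ are linked over $J$ in $S$, they are twins by (3.3), and (a) gives the product. Otherwise being linked over $J$ splits $B_j$. Then values in different parts have disjoint sections, so the values on $J$ determine the representative at $j$. □

## 5. Shrinking long circuits

We use standard matroid terminology [17]. The next lemma collects known facts. Part (b) is a matroid counterpart of the theorem of Voss [20] used in [11]. Part (c) is Seymour's lemma, cf. [7, 8], in the constructive form that we need.

**(5.1) Lemma.** *Let $C$ be a circuit of a matroid $N$.*

(a) *If $Z$ is a circuit of $N/C$ and is independent in $N$, then $N$ has a circuit consisting of $Z$ and at least half of $C$.*

(b) *If $N$ is connected and $e\notin C$, then some circuit contains $e$ and at least half of $C$.*

(c) *If $N$ is connected and $C'$ is a circuit of $N/C$, then a circuit of $N$ with more than $\min\{|C|,|C'|\}$ elements can be found in polynomial time from a rank oracle.*

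**Proof.** (a) The restriction to $C\cup Z$ has nullity two and no coloops. Its circuits are the complements of its series classes, one of which is $Z$. Since $Z$ is not a circuit, $C$ contains at least two classes. Delete a smallest one.

(b) Choose a circuit $Q$ that contains $e$ and meets $C$, with $Q\setminus C$ minimal. By (a) it suffices to show that $Q\setminus C$ is a circuit of $N/C$.

If it is not, there is a circuit $Q'$ with $\emptyset\ne Q'\setminus C\subsetneq Q\setminus C$. This circuit meets $C$, so $e\notin Q'$ by minimality. Strong circuit elimination gives a circuit through $e$ in $Q\cup Q'$ that avoids an element of $Q'\setminus C$. It is not a subset of $Q$, so it meets $C$, contrary to minimality.

(c) If $C'$ is independent in $N$, use (a). Otherwise $C$ and $C'$ are the only circuits in $C\cup C'$. By deleting elements and testing connectivity, find a minimal set $Z$ such that $C\cup C'\cup Z$ contains a circuit $Q$ meeting both $C$ and $C'$. Then $\emptyset\ne Z\subseteq Q$.

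Every circuit $Q'\subseteq C\cup C'\cup Z$ that meets $Z$ meets both $C$ and $C'$. For suppose it misses $C'$. Eliminate an element of $Q'\cap Z$ from $Q\cup Q'$ while keeping an element of $Q\cap C'$. The resulting circuit meets $Q'\setminus Q\subseteq C$, contrary to the minimality of $Z$. The case that $Q'$ misses $C$ is symmetric.

By minimality again, every such $Q'$ contains $Z$. Thus $Z$ is a circuit of $N/(C\cup C')$ and is independent in $N/C$. By (a), $N/C$ has a circuit consisting of $Z$ and at least half of $C'$. This set is independent in $N$, since it meets $Z$ and misses $C$.

Applying (a) once more gives a circuit with at least $|Z|+(|C|+|C'|)/2$ elements. The set $C\cup C'\cup Z$ has nullity three, so all its circuits can be listed in polynomial time. □

Let $R$ be a matroidal relation with $m$ coordinates and values in $D$. Each coordinate $j$ has one weighted wish, for a value $u_j\in R_j$. A set $X$ of coordinates is *consistent* if $u|_X\in R_X$.

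**(5.2) Theorem.** *Suppose an oracle decides whether a partial assignment extends to $R$. Given $K\ge1$, in $2^{O(K^2)}m^{O(1)}$ steps we can find an optimal tuple of $R$, or establish that some minimal inconsistent set has more than $K$ elements.*

**Proof.** Let $\mathrm{cl}(J)$ be the set of coordinates determined by $J$. This is a closure operator. If $j\notin\mathrm{cl}(J)$ and $k\notin\mathrm{cl}(J\cup\{j\})$, then $R_{J\cup\{j,k\}}=R_J\times R_j\times R_k$, so $j\notin\mathrm{cl}(J\cup\{k\})$. This is the exchange axiom, and $\mathrm{cl}$ defines a loopless matroid $M$. Its closures can be computed by fixing $J$ as in any one tuple of $R$ and calling the oracle.

Fix a tuple of $R_A$ for some set $A$. A basis of $M/A$ can then take arbitrary values, and these determine all the others. Consequently the components of $M/A$ can be optimized independently. Taking $A=\emptyset$, we may assume that $M$ is connected. We may also assume that its ground set is inconsistent, since otherwise $u$ is optimal.

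*A long circuit gives a long inconsistent set.* Add an element $e$. Put $\delta(X)=1$ if $X$ contains $e$ or is inconsistent, and $\delta(X)=0$ otherwise. We claim that
$$r^+(X)=r_M(X\setminus\{e\})+\delta(X)$$
is the rank function of a matroid $M^+$. It is monotone, zero on the empty set, and one on singletons.

Submodularity could fail only for consistent sets $X,Y$ that form a modular pair in $M$ and have an inconsistent union. Extend a basis of $X\cap Y$ to bases of $X$ and of $Y$. Their union is independent, so some tuple of $R$ agrees with $u$ on it. This tuple agrees with $u$ on all of $X$ and $Y$. Hence $X\cup Y$ is consistent, and the claim holds.

We have $M^+/e=M$, and $e$ is neither a loop nor a coloop. So $M^+$ is connected. Its circuits through $e$ are the minimal inconsistent sets with $e$ added. A circuit $C$ of $M$ is either a minimal inconsistent set or a circuit of $M^+$. If $|C|>2K$, then by (5.1)(b) there is in both cases a minimal inconsistent set with more than $K$ elements.

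*Building a tree of circuits.* We describe a procedure whose input is a connected minor $N$ without coloops and an integer $k\ge0$. It returns either a circuit of $N$ with more than $k$ elements or a rooted tree of circuits.

Choose a circuit $C$ of $N$. If $|C|>k$, return it. Otherwise call the procedure on each component of $N/C$ with parameter $|C|-1$. These components have no coloops. If a call returns a circuit, use (5.1)(c) to replace $C$ by a longer circuit of $N$, and start again. If all calls return trees, attach them below the root $C$ and return the resulting tree.

There are at most $k$ rounds of calls, and the calls in one round are on disjoint sets. So the procedure takes $k!\,m^{O(1)}$ steps. Run it on $M$ with $k=2K$. If it returns a circuit, we are done. Otherwise we have a tree whose circuits have size at most $2K$, with sizes strictly decreasing away from the root.

*Optimizing.* At a node with circuit $C$, the values on the circuits above it are already fixed. Try every assignment to $C$ that extends together with these values. For each one, optimize the children independently, and keep the best total. The circuits along a branch have at most $K(2K+1)$ elements altogether, so this takes $|D|^{K(2K+1)}m^{O(1)}$ steps. □

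## 6. The algorithm

Suppose that $\mathrm{CSP}(\Gamma)$ is polynomial and that $\Gamma$ has no switch. The graph $H$ and the parts of all strong sets depend only on $\Gamma$ and on the domains involved. They form a finite table built into the algorithm. Since variables can be fixed, we can decide in polynomial time whether a partial assignment extends to a solution.

**(6.1)** If there is no solution, report this and stop. Otherwise give each wish its own copy of its variable, using equality, and let $S$ be the projection of the solution set onto these copies. Compute the sets $D_j$ and set aside coordinates with only one value. If any coordinates remain, they form a frame with $B_j=D_j$. Solve it by (6.2)–(6.5). Extend the result to a solution by fixing one variable at a time.

**(6.2)** To solve a frame, find its strands from the binary projections of $S$. For each strand find a filling that grants maximum weight among the wishes on its coordinates. The coordinates with $|P_j|=1$ are fixed. The others, if there are any, form a frame by (4.1), which we solve recursively.

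**(6.3)** Shrink the parts using these fillings. By (4.3), substituting the fillings into a tuple of $T$ preserves feasibility, and it does not lower the weight. So $T'$ contains an optimal tuple of $T$. By (4.4)(b) we may treat $F_0$ and $F_1$ separately, and (4.4)(a) supplies an extension oracle for both.

**(6.4)** Optimize over $T'_{F_0}$ as described below.

**(6.5)** Project $T'_{F_1}$ onto the coordinates whose wished value is a representative. The projection is again matroidal. Apply (5.2), and extend the result to $F_1$. By (4.4)(a), the minimal inconsistent sets of this projection are obstructions of the original instance. So if (5.2) does not return an optimum, stop and report that an obstruction has more than $K$ wishes. □

For (6.4) we use the following case of a theorem of Cohen, Cooper and Jeavons [6]. Let $\sqcap,\sqcup$ be commutative operations on $D$ with $\{a\sqcap b,a\sqcup b\}=\{a,b\}$ for all $a,b$. Then a sum of unary functions can be optimized in polynomial time subject to binary constraints that are closed under both operations.

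Color the bipartite components of $H$ properly with white and black. For an even pair, exactly one of $(a,b)$ and $(b,a)$ is white. If $(a,b)$ is white, let $a\sqcap b=a$ and $a\sqcup b=b$. On odd pairs make either choice.

Consider two tuples $(a,d)$ and $(b,c)$ in a binary projection of $T'_{F_0}$. The two operations return the same two tuples, unless $a\ne b$, $c\ne d$, and $(a,b)$ and $(c,d)$ have the same color. In that case they return $(a,c)$ and $(b,d)$. If either were missing from the projection, $H$ would have an edge between nodes of the same color. So the projections are closed under both operations, and by (4.4)(c) step (6.4) takes polynomial time.

Each coordinate occurs in fewer than $|D|$ frames, because its sets $B_j$ are the internal nodes of a tree of partitions of $D_j$. Hence there are $O(n)$ frames. Apart from (6.5), the work in each is polynomial with an exponent independent of $K$. Together with (2.2) and the theorem of Bulatov and Zhuk, this proves our result.

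**(6.6) Theorem.** *Let $\Gamma$ be a finite set of relations on a finite domain that contains all one-element unary relations.*

(a) *If $\mathrm{CSP}(\Gamma)$ is NP-complete or $\Gamma$ has a switch, then $\mathrm{NS}(\Gamma,K)$ is NP-hard for some constant $K$.*

(b) *Otherwise there is a deterministic algorithm that, given an instance of $\mathrm{NS}(\Gamma)$ and $K\ge1$, runs in $2^{O(K^2)}n^{O(1)}$ time and either solves the instance or correctly reports that some obstruction has more than $K$ wishes.* □

**(6.7) Corollary.** (a) *Every language of linear equations over a finite field falls under* (6.6)(b).

(b) *Let $\Gamma$ consist of $xy=z$ and the constants of a nontrivial finite group $A$. If $A$ is an elementary abelian group, then $\mathrm{NS}(\Gamma,K)$ is solvable in $2^{O(K^2)}n^{O(1)}$ time. Otherwise it is NP-hard for some $K$.*

**Proof.** (a) Feasibility is decided by Gaussian elimination. A nonempty definable relation $Q$ is an affine space. Consider the matroid of the linear parts of its coordinate functions.

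If a circuit contains both $p$ and $q$, let $W$ be the wishes on the rest of that circuit. Then $Q_W$ is a line that is not a product. If there is no such circuit, $p$ and $q$ lie in different components, and $g$ is a function of $p$ plus a function of $q$. In neither case is $Q$ a switch.

(b) An elementary abelian group is the additive group of a field, so (a) applies. For nonabelian $A$, $\mathrm{CSP}(\Gamma)$ is NP-complete [9].

In the remaining case write $A$ additively, and let $s$ be a prime dividing $|A|$. Then $\{0\}\ne sA\ne A$. Consider
$$z-p\in sA,\qquad q\in sA,\qquad z+z'=q$$
with the wishes $z=0$ and $z'=0$. For $|W|=0,1,2$, the set $Q_W$ is $A\times sA$, $sA\times sA$ and $sA\times\{0\}$, respectively.

Take $h\notin sA$ and $0\ne c\in sA$. The relation $x+y=c$ gives a loop at $(0,c)$ in $H$, so $\{0,c\}$ is odd. We have $g(0,0)=2$, $g(0,c)=1$ and $g(h,0)=g(h,c)=0$. This is a switch. □

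## 7. Conclusions

The polynomial solvability of max-cut on graphs without long odd cycles is a case of (6.7)(a) over $GF(2)$. Theorem (6.6) determines how far this phenomenon extends among nearest solution problems, assuming $\mathrm P\ne\mathrm{NP}$. It extends to linear equations modulo a prime, for example, but not to linear equations modulo $4$ or $6$.

The bound on obstructions is used only in step (6.5). In every tractable language, therefore, short obstructions help for the reason that Grötschel and Nemhauser found for graphs: a connected piece either has no obstruction or has no long circuit.

Our theorem assumes that variables can be fixed and that every wish names a single value. It does not classify problems in which arbitrary relations occur as wishes. We have not tried to optimize the dependence on $K$, and we do not address the problem of deciding whether a given language has a switch.
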